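# A short proof of the optimality-gap bound for elastic cache networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Routing and caching interact multiplicatively, so minimizing their total cost is a nonconvex problem even when all link and cache costs are convex. For this convex-cost model with continuous caching variables, Zhang and Yeh bounded the gap between a strategy satisfying their modified KKT condition and any other feasible strategy. We give a shorter proof of that theorem under the same hypotheses. The bound looks quadratic, but it is affine in the competing strategy's link flows and caching variables. The cost minus the bound is therefore convex, and the modified condition makes the given strategy its minimizer. The argument also gives the exact slack in the bound and applies to nonseparable convex costs.

## 1 Introduction

A network that rents cache space must weigh the price of storage against the congestion that storage removes. Zhang and Yeh [1] formulated this tradeoff for arbitrary topologies and hop-by-hop routing. Their central result, Theorem 3 of [1], gives a global guarantee for a local condition: if every node serves its requests only in ways of least marginal cost, then no other strategy can lower the total cost by more than an explicit cross term. Their distributed algorithm is designed around this condition.

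The proof in [1, Appendix E] passes through twelve numbered displays. It weights the marginal-cost inequalities by the competitor's routing fractions, weights them again by its arrival rates, and regroups the resulting sums over the network. It repeats the computation for the given strategy and subtracts. It then estimates the cache cost separately, and the cross term appears when the pieces are combined.

In this paper we start from the cross term. A one-line identity at each node shows that it is affine in the right variables. The theorem then reduces to the fact that a convex function lies above its tangent plane. No network-wide sums are regrouped, and links and caches are handled by a single inequality.

The contributions are as follows:

- We prove Theorem 3 of [1] in full, using the model equations, one identity and two partial derivatives. Routing loops and zero arrival rates need no separate treatment.
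- We read off the exact slack in the bound, and give a three-node network in which the bound is attained with a negative value.
- We show that the same proof covers any convex cost of the flows and caching variables, with a subgradient in place of the derivatives.

Section 2 reviews related works and Section 3 sets up the model. Section 4 states the theorem and its corollaries, and Section 5 concludes. The complete proof of the theorem is Appendix A.

## 2 Related works

**Node-based optimality conditions.** Gallager [2] showed that, without caching, forwarding only along links of least marginal cost is globally optimal for convex link costs. Mahdian and Yeh [3] adapted his condition to caches of fixed size, and Zhang, Liu and Yeh [4] adapted it to computation offloading. The closest work is [1], whose proof extends Gallager's calculation. The theorem and its condition are due to [1]. So are two facts that we derive again: the convexity of the cost in flows and cache sizes, and the relation $m_j=p_j\delta_j$ in Appendix A. A later paper [5] adds computation placement to the model; we were not able to compare against its text.

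**Potentials and linearization.** Certifying a convex-cost flow by node potentials and reduced costs is classical [6], and has been applied to minimum-delay routing, for example in [7]. Expanding a product of two increments into terms that are linear in a lifted variable is the device behind McCormick's relaxation [8]. Our contribution is to apply these two standard ideas to the cross term of [1], where the link flows already serve as the lifted variables.

We do not revisit the other results of [1], such as the fixed-routing approximation guarantee or the convergence of the online algorithm.

## 3 Model and problem formulation

We use the continuous model of [1].

### 3.1 Cache-enabled network

Let $(\mathcal V,\mathcal E)$ be a finite directed graph in which every link has a reverse link. Node $i$ has a nonempty set of neighbors $\mathcal N(i)$, and sums over $j$ below run over $\mathcal N(i)$. Each item $k$ of a finite catalog $\mathcal C$ has a set $\mathcal S_k\subseteq\mathcal V$ of designated servers.

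### 3.2 Request and response routing

Requests for $k$ originate at node $i$ at rate $r_i(k)\ge0$. Node $i$ serves a fraction $y_i(k)\ge0$ of its arriving requests from its cache, and forwards a fraction $\phi_{ij}(k)\ge 0$ to neighbor $j$. Writing $p_i(k)=\sum_j\phi_{ij}(k)$, we require

$$
y_i(k)+p_i(k)=\begin{cases}1,& i\notin\mathcal S_k,\\ 0,& i\in\mathcal S_k.\end{cases}\tag{1}
$$

Responses retrace the requests. The total request rate $t_i(k)$ at node $i$ and the response rate $f_{ji}(k)$ on link $(j,i)$ thus satisfy

$$
f_{ji}(k)=t_i(k)\,\phi_{ij}(k),\qquad t_i(k)=r_i(k)+\sum_j f_{ij}(k).\tag{2}
$$

A strategy $(\boldsymbol\phi,\boldsymbol y)$ is *feasible* if it satisfies (1) and has finite nonnegative rates satisfying (2). If loops leave these rates undetermined, any such choice of rates may be used.

### 3.3 Routing and cache deployment costs

Let $F_{ij}=\sum_k f_{ij}(k)$ and $Y_i=\sum_k y_i(k)$. The objective, to be minimized over feasible strategies, is

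$$
T=\sum_{(i,j)\in\mathcal E}D_{ij}(F_{ij})+\sum_{i\in\mathcal V}B_i(Y_i).\tag{3}
$$

The functions $D_{ij}$ and $B_i$ are increasing and convex, and vanish at $0$. They may be $+\infty$ from some capacity onward, and are continuously differentiable where finite.

Although $T$ is not convex in $(\boldsymbol\phi,\boldsymbol y)$, formula (3) defines a convex function $T(\boldsymbol z)$ of $\boldsymbol z=(\boldsymbol f,\boldsymbol y)$ on the whole nonnegative orthant.

## 4 General case: dynamic routing

### 4.1 Modified condition

Fix a feasible strategy of finite cost. Its marginal request costs $m_i(k)$, written $\partial T/\partial r_i(k)$ in [1], are real numbers satisfying

$$
m_i(k)=\sum_j\phi_{ij}(k)\left(D'_{ji}(F_{ji})+m_j(k)\right).\tag{4}
$$

This recursion is the only property of them that we use. Put

$$
\delta_i(k)=\min\left\{\frac{B_i'(Y_i)}{t_i(k)},\ \min_{j\in\mathcal N(i)}\left(D'_{ji}(F_{ji})+m_j(k)\right)\right\},
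$$

where the first entry is $+\infty$ when $t_i(k)=0$. The *modified condition* of [1] asks that, for all $i$, $k$ and $j\in\mathcal N(i)$,

$$
\begin{aligned}
D'_{ji}(F_{ji})+m_j(k)&\ge\delta_i(k),&&\text{with equality if }\phi_{ij}(k)>0,\\
B_i'(Y_i)&\ge t_i(k)\,\delta_i(k),&&\text{with equality if }y_i(k)>0.
\end{aligned}\tag{5}
$$

**Theorem 1** (Zhang and Yeh [1, Theorem 3]). *In the model of Section 3, let $(\boldsymbol\phi,\boldsymbol y)$ be a feasible strategy of finite cost that satisfies (5). Then every feasible strategy $(\boldsymbol\phi^\dagger,\boldsymbol y^\dagger)$ satisfies*

$$
T(\boldsymbol\phi^\dagger,\boldsymbol y^\dagger)-T(\boldsymbol\phi,\boldsymbol y)\ \ge\ \Gamma:=\sum_{i\in\mathcal V}\sum_{k\in\mathcal C}\delta_i(k)\left(y_i(k)-y_i^\dagger(k)\right)\left(t_i^\dagger(k)-t_i(k)\right).\tag{6}
$$

See Appendix A for the proof.

### 4.2 Intuitive interpretation

In the variables $(\boldsymbol f,\boldsymbol y)$, all the nonconvexity lies in one bilinear constraint per node and item: the forwarded rate equals $p_i(k)\,t_i(k)$. Replace each such constraint by its linearization at the given strategy. The resulting problem is convex, and (5) gives its KKT conditions with multipliers $\delta_i(k)$.

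A competing strategy satisfies the true constraints, so it misses each linearized one by a product of two increments. The quantity $\Gamma$ is the sum of these errors, each priced at its multiplier.

### 4.3 Corollaries

Let $\boldsymbol z=(\boldsymbol f,\boldsymbol y)$ and $\boldsymbol z^\dagger=(\boldsymbol f^\dagger,\boldsymbol y^\dagger)$. Denote the slacks in the two lines of (5) by

$$
e_{ij}(k)=D'_{ji}(F_{ji})+m_j(k)-\delta_i(k),\qquad s_i(k)=B_i'(Y_i)-t_i(k)\,\delta_i(k).
$$

**Corollary 1.** *Under the hypotheses of Theorem 1, suppose that $T(\boldsymbol z^\dagger)$ is finite, and let*

$$
R=T(\boldsymbol z^\dagger)-T(\boldsymbol z)-\nabla T(\boldsymbol z)\cdot(\boldsymbol z^\dagger-\boldsymbol z)\ge0 .
$$

*Then*

$$
T(\boldsymbol z^\dagger)-T(\boldsymbol z)-\Gamma=R+\sum_{i,j,k}e_{ij}(k)f^\dagger_{ji}(k)+\sum_{i,k}s_i(k)\,y_i^\dagger(k).
$$

*In particular, for linear costs, (6) is an equality exactly when the competitor's flows and caching variables vanish wherever the corresponding slack is positive.*

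See Appendix B for the proof.

Equality can occur with $\Gamma<0$. Take the path $1-2-3$, one item with server $3$, and $\boldsymbol r=(1,1,0)$. Let $D_{ij}(F)=F$ on all links, $B_1(Y)=2Y$, and $B_2(Y)=B_3(Y)=Y$.

- The strategy $y_1=1$, $\phi_{23}=1$ has $\boldsymbol t=(1,1,1)$, $\boldsymbol m=(0,1,0)$ and $\boldsymbol\delta=(2,1,1)$. It satisfies (5) and costs $3$.
- The competitor $\phi^\dagger_{12}=1$, $y_2^\dagger=1$ has $\boldsymbol t^\dagger=(1,2,0)$ and costs $2$.

Both sides of (6) equal $-1$.

**Corollary 2.** *Replace (3) by any convex function $T(\boldsymbol z)$ on the nonnegative orthant with values in $\mathbb R\cup\{+\infty\}$. Let $(\boldsymbol\phi,\boldsymbol y)$ be feasible with finite cost, and let $(\boldsymbol c,\boldsymbol b)$ be a subgradient of $T$ at its point $\boldsymbol z=(\boldsymbol f,\boldsymbol y)$. Suppose that real numbers $m_i(k)$ and $\delta_i(k)$ satisfy (4) and (5), with $c_{ji}(k)$ in place of $D'_{ji}(F_{ji})$ and $b_i(k)$ in place of $B_i'(Y_i)$. Then (6) holds for every feasible competitor.*

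See Appendix C for the proof. This version allows costs that couple several links or caches, that depend on the item, or that have corners.

## 5 Conclusion

The gap bound of Zhang and Yeh is a first-order optimality statement about a single convex function, the total cost minus the cross term. Viewing it this way gives a short proof and the exact slack. It also shows that the bound does not depend on the costs being separable or monotone.

## Appendix A. Proof of Theorem 1

Quantities without a dagger are constants, and we suppress the item index $k$. By (1), $y_i-y_i^\dagger=p_i^\dagger-p_i$ at every node, servers included. Hence, by (2),

$$
(y_i-y_i^\dagger)(t_i^\dagger-t_i)=\underbrace{\sum_j f^\dagger_{ji}}_{p_i^\dagger t_i^\dagger}-\,p_i\underbrace{\Big(r_i+\sum_j f^\dagger_{ij}\Big)}_{t_i^\dagger}+\,t_i\,(y_i^\dagger-y_i).\tag{7}
$$

The right side is affine in $\boldsymbol z^\dagger=(\boldsymbol f^\dagger,\boldsymbol y^\dagger)$. So (7) extends $\Gamma$ to an affine function of $\boldsymbol z^\dagger$ with $\Gamma(\boldsymbol z)=0$, and $L=T-\Gamma$ is convex on the nonnegative orthant. The claim (6) is that $L(\boldsymbol z^\dagger)\ge L(\boldsymbol z)$.

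The variable $f^\dagger_{ji}$ occurs in (7) at node $i$ with coefficient $1$, and at node $j$ with coefficient $-p_j$. Thus, at the point $\boldsymbol z$,

$$
\frac{\partial L}{\partial f^\dagger_{ji}}=D'_{ji}(F_{ji})+p_j\delta_j-\delta_i,\qquad \frac{\partial L}{\partial y_i^\dagger}=B_i'(Y_i)-t_i\delta_i.\tag{8}
$$

Substituting the equality case of (5) into (4) gives $m_j=p_j\delta_j$, so these derivatives are exactly the slacks in (5). They are nonnegative, and they vanish on the positive coordinates of $\boldsymbol z$, since $f_{ji}>0$ implies $\phi_{ij}>0$. By convexity and $\boldsymbol z^\dagger\ge\boldsymbol 0$,

$$
L(\boldsymbol z^\dagger)-L(\boldsymbol z)\ \ge\ \nabla L(\boldsymbol z)\cdot(\boldsymbol z^\dagger-\boldsymbol z)\ =\ \nabla L(\boldsymbol z)\cdot\boldsymbol z^\dagger\ \ge\ 0.\qquad\blacksquare\tag{9}
$$

## Appendix B. Proof of Corollary 1

Since $L-T$ is affine, the two sides of the first inequality in (9) differ by exactly $R$. By (8), the entries of $\nabla L(\boldsymbol z)$ are the numbers $e_{ij}(k)$ and $s_i(k)$, which gives the identity. For linear costs $R=0$, and the remaining terms are nonnegative, so their sum vanishes exactly when each of them does. ∎

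## Appendix C. Proof of Corollary 2

Identity (7) does not involve the cost. Since $\Gamma$ is affine, $(\boldsymbol c,\boldsymbol b)-\nabla\Gamma$ is a subgradient of $L$ at $\boldsymbol z$. Its entries are those in (8), with $c_{ji}(k)$ and $b_i(k)$ replacing the cost derivatives. As before, (4) and (5) give $m_j=p_j\delta_j$, so these entries are nonnegative and vanish on the positive coordinates of $\boldsymbol z$. Hence (9) holds with this subgradient in place of $\nabla L(\boldsymbol z)$. ∎
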